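\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:}\ }{\hfill$\blacksquare$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cY}{\mathcal{Y}}

\begin{document}
\title{Gossiping with Optimized Rates: A Sharp Computational Threshold for Binary Freshness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how to choose the gossip rates on a given undirected graph with $n$ nodes so as to maximize the average binary freshness. Each node has a total update rate of at most $\lambda$, the source updates each node with rate $\lambda/n$, and the information changes with rate $\rho\lambda$. Freshness is known to be of order $n^{-1}$ without gossip, and of order $n^{-\rho}$ in the fully connected network when $\rho<1$. We prove that there is an absolute constant $\gamma>0$ such that, for every fixed $0<\rho<1$ and every small $\epsilon>0$, it is NP-hard to distinguish graphs with optimal freshness at least $n^{-\rho-\epsilon}$ from graphs with optimal freshness $O(n^{-\min\{1,(1+\gamma)\rho\}})$. This holds even when the degrees are bounded in terms of $\epsilon$. Hence, unless $\mathrm{P}=\mathrm{NP}$, the optimum can be approximated within a factor $n^{o(1)}$ in polynomial time if and only if $\rho\geq1$. For $1/(1+\gamma)\leq\rho<1$, the result is tight: the best polynomial-time approximation exponent is $1-\rho$, and it is attained by not gossiping at all.
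\end{abstract}

\section{Introduction}
Networks that distribute time-varying information are judged by how current the copies at their nodes are. Age of information \cite{Kaul} measures this by the time elapsed since a stored update was generated. When an outdated copy has no value, a natural measure is binary freshness, the probability that a node holds the current version. This metric has been used for web crawling \cite{Cho} and for caching \cite{Cache,Relay}.

Reference \cite{BBU} introduces binary freshness to the gossip model of \cite{Yates} and finds a phase transition in $\rho$, the ratio of the information change rate to the update rate of a node. The disconnected and ring networks have freshness of order $n^{-1}$. The fully connected network has freshness of order $n^{-1}$ for $\rho>1$, of order $(\log n)/n$ for $\rho=1$, and of order $n^{-\rho}$ for $\rho<1$. Thus, below $\rho=1$, gossip can improve freshness by a power of $n$. A designer, however, is usually given a sparse topology and controls only how each node divides its rate among its links.

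Our goal is to determine whether this gain can be recognized and realized efficiently on a given topology. The closest works are \cite{Cache,Relay,BBU,MM,EK}. References \cite{Cache,Relay} allocate rates in serial and parallel caching systems by alternating maximization. Reference \cite{BBU} evaluates a given allocation on any topology through a recursion over subsets of nodes. The relation between connectivity and timeliness is posed as an open problem in \cite{Survey} and is studied for fixed rates in \cite{SU,MM}. In particular, \cite{MM} shows that, with equal splitting on bounded degree graphs, the growth of balls determines the age up to a degree-dependent factor. Sampling and transmission policies are optimized in \cite{HA}. For the different task of distributed averaging, gossip rates can be designed by semidefinite programming \cite{Boyd}. For deterministic schedules that must inform every node, the minimum broadcast time of an undirected graph is NP-hard to approximate within $3-\epsilon$ \cite{EK}. We know of no earlier inapproximability result for binary freshness.

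In this work, we show that the transition of \cite{BBU} is also a computational threshold. We consider equal node budgets, a uniform source, and rates that may differ in the two directions of a link. For $\rho\geq1$, an elementary bound shows that every allocation is within a factor $O(\log n)$ of the optimum. For every $\rho<1$, we prove that approximating the optimum within $n^{\min\{\gamma\rho,1-\rho\}-\epsilon}$ is NP-hard, where $\gamma>0$ is an absolute constant. For $1/(1+\gamma)\leq\rho<1$, this is the largest possible gap. It is then NP-hard to tell a topology that can match the fully connected network, up to $n^{\epsilon}$, from one on which no allocation improves on the disconnected network by more than a constant factor. We do not compute $\gamma$, and we do not determine the best approximation exponent for $\rho<1/(1+\gamma)$.

To keep pace with the fully connected network, a new version has to multiply its copies by $e$ for every link that it travels. We build graphs that have just enough room for this growth, and only when the choices of the nodes solve a label cover instance. Three ingredients have earlier origins. Testing labels through complementary sets follows the set cover reductions of \cite{LY,Feige}. Accumulating a loss along expander walks follows \cite{AFWZ}. The exponential moment bound for walks is the one used for branching processes in \cite{Kingman}.

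\section{Freshness under Arbitrary Rate Allocations}
Let $G$ be an undirected graph with $n$ nodes. We scale time so that $\lambda=1$. An \emph{allocation} assigns a rate $\lambda_{uv}\geq0$ to every ordered pair of adjacent nodes, with $\sum_v\lambda_{uv}\leq1$ for all $u$. Node $u$ updates node $v$ with rate $\lambda_{uv}$, and $v$ keeps the newer of the two versions. The source updates each node with rate $1/n$ and generates new versions with rate $\rho$. All of these are independent Poisson processes. Let $F_v$ be the stationary probability that $v$ holds the current version. We write $F=\frac1n\sum_vF_v$, and we let $F^*$ be the supremum of $F$ over allocations. An algorithm has \emph{ratio} $f(n)$ if it always returns a rational allocation with $F\geq F^*/f(n)$. Logarithms are natural unless a base is shown.

We express freshness through passage times, as is done for the age in \cite{MM}. A packet follows a walk by starting at time $0$ and crossing each link at the next update on that link. For a family $\cP$ of walks, let $T(\cP)\in[0,\infty]$ be the earliest time at which one of them is completed, and define
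\begin{align}
\phi_\theta(\cP)=\E\, e^{-\theta T(\cP)},\qquad\theta>0.
\end{align}
We write $\phi_\theta(u,v)$ when $\cP$ consists of all walks from $u$ to $v$, so that $\phi_\theta(u,u)=1$. Removing a loop never delays a walk, so simple paths give the same value. We use four rules.

\emph{(R1)} $\phi_\theta$ is increasing and subadditive in the family.

\emph{(R2)} If all walks of $\cP$ end at the node where all walks of $\cP'$ start, then the family of their concatenations has value $\phi_\theta(\cP)\phi_\theta(\cP')$. This is the strong Markov property at $T(\cP)$, since an earlier start never gives a later arrival.

\emph{(R3)} For $\theta\leq\theta'$, we have $\phi_{\theta'}\leq\phi_\theta\leq\phi_{\theta'}^{\theta/\theta'}$, by monotonicity and Jensen's inequality.

\emph{(R4)} Let $\cP_1,\cP_2,\ldots$ be disjoint families of walks that start at one node and have at least $\ell$ links. For $\theta>1$, we have $\sum_j\phi_\theta(\cP_j)\leq\theta^{-\ell}\frac{\theta}{\theta-1}$. Indeed, a walk with $m$ links has value $\prod\frac{\lambda_{uv}}{\lambda_{uv}+\theta}\leq\theta^{-m}\prod\lambda_{uv}$, and the products $\prod\lambda_{uv}$ sum to at most $1$ over the $m$-link walks from a node.

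Theorem~\ref{thm:basic} relates $F$ to the quantity
\begin{align}
\chi=\frac1n\sum_{u,v}\phi_\rho(u,v).
\end{align}
It also shows that the orders found in \cite{BBU} for the fully connected network are upper bounds on every topology.

\begin{theorem}\label{thm:basic}
For every graph and every allocation,
\begin{align}\label{eq:sandwich}
\max\left\{\frac1{1+n\rho},\frac{\chi}{(1+\rho)n}\right\}\leq F\leq\frac{\chi}{1+n\rho}.
\end{align}
Further, $\chi\leq\frac{\rho}{\rho-1}$ for $\rho>1$, $\chi\leq1+\log n$ for $\rho=1$, and $\chi\leq\frac{n^{1-\rho}}{1-\rho}$ for $\rho<1$.
\end{theorem}

\begin{Proof}
In stationarity, the time since the last new version is exponential with rate $\rho$ and independent of all updates. Hence $F_v=\E e^{-\rho T_v}$, where $T_v$ is the passage time from the source to $v$. Each link from the source has value $1/(1+n\rho)$. The direct link to $v$ gives the first lower bound, and (R1)--(R2) give the upper bound. The first update sent by the source occurs at rate $1$ and goes to a uniform node, which gives the second lower bound.

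A walk with $m$ links is completed by time $t$ with probability at most $\frac{t^m}{m!}\prod\lambda_{uv}$. Thus, the expected number of nodes reached from $u$ by time $t$ is at most $\min\{n,e^t\}$. It follows that $\chi\leq\int_0^\infty\rho e^{-\rho t}\min\{n,e^t\}dt$, which gives the three bounds.
\end{Proof}

Theorem~\ref{thm:main} is our main result. Its proof occupies Sections~\ref{sec:sample}--\ref{sec:analysis}.

\begin{theorem}\label{thm:main}
There is an absolute constant $\gamma\in(0,1)$ with the following property. For every $\epsilon>0$, there is a deterministic polynomial-time map from 3-CNF formulas $\psi$ to undirected graphs $G_\psi$ whose degrees are bounded in terms of $\epsilon$. For every $0<\rho\leq1$, with $\nu=\min\{1,(1+\gamma)\rho\}$ and a constant $K=K(\epsilon,\rho)$, these graphs satisfy the following.
\begin{itemize}
\item[(a)] If $\psi$ is satisfiable, then $F\geq n^{-\rho-\epsilon}$ for an allocation in which every transmitting node splits its rate equally over a subset of its neighbors.
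\item[(b)] If $\psi$ is unsatisfiable, then $F^*\leq Kn^{-\nu}$.
\item[(c)] Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm finds an allocation on $G_\psi$ with $F>Kn^{-\nu}$ for all sufficiently large satisfiable $\psi$.
\end{itemize}
\end{theorem}

Theorem~\ref{thm:threshold} combines the two results into the computational threshold.

\begin{theorem}\label{thm:threshold}
Fix $\rho>0$. Setting all gossip rates to zero has ratio $O(1)$ for $\rho>1$, $O(\log n)$ for $\rho=1$, and $O(n^{1-\rho})$ for $\rho<1$. If $\rho<1$, $\epsilon>0$ and $\mathrm{P}\neq\mathrm{NP}$, then no polynomial-time algorithm has ratio $n^{\min\{\gamma\rho,1-\rho\}-\epsilon}$, even on graphs with degrees bounded in terms of $\epsilon$. In particular, the exponent $1-\rho$ is then optimal for $1/(1+\gamma)\leq\rho<1$.
\end{theorem}

\begin{Proof}
The first claim follows from Theorem~\ref{thm:basic}. For the second, apply Theorem~\ref{thm:main} with $\epsilon/2$ and note that $\min\{\gamma\rho,1-\rho\}=\nu-\rho$. For satisfiable $\psi$, the algorithm would return $F\geq n^{-\nu+\epsilon/2}$. This exceeds $Kn^{-\nu}$ for large $n$, contradicting (c).
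\end{Proof}

\section{Sample Freshness Bounds}\label{sec:sample}
In this section, we prove the two local estimates behind the construction. From here on, $c$ and $C$ denote positive absolute constants that may change from line to line.

First, Theorem~\ref{thm:bottleneck} shows that a packet is heavily discounted if it travels $\ell$ links toward far fewer than $e^\ell$ destinations, however many routes are available.

\begin{theorem}\label{thm:bottleneck}
Let $\cP_1,\ldots,\cP_m$ be disjoint families of walks that start at one node and have at least $\ell$ links. Suppose that $m\leq e^{(1-\eta)\ell}$ with $0<\eta\leq1/2$. Then, for every allocation and every $\theta\geq1$,
\begin{align}
\sum_{j=1}^m\phi_\theta(\cP_j)\leq\eta^{-1}e^{-\eta^2\ell/4}.
\end{align}
\end{theorem}

\begin{Proof}
Let $\theta'=1/(1-\eta)$. By (R3), $\phi_\theta\leq\phi_1\leq\phi_{\theta'}^{1-\eta}$. H\"older's inequality and (R4) bound the sum by
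\begin{align}
m^\eta\left(\frac{(1-\eta)^\ell}{\eta}\right)^{1-\eta}\leq\eta^{-1}e^{(1-\eta)\ell(\eta+\log(1-\eta))}.
\end{align}
The result follows from $\eta+\log(1-\eta)\leq-\eta^2/2$.
\end{Proof}

Second, we show that about $e^\ell$ destinations can be served at the pace of the fully connected network. Let $d$ be a large integer and $h=\lceil\log d\rceil$. An \emph{amplifier} consists of one \emph{inlet}, $h$ interior layers of $d^3$ nodes each, and $d$ \emph{outlets}. The inlet is adjacent to the whole first layer, consecutive layers are completely joined, and the last layer is completely joined to the outlets.

\begin{theorem}\label{thm:amp}
Let the inlet and every interior node of an amplifier split their rates equally over the next layer, where the outlets follow the last layer. For $0<\rho\leq1$ and large $d$, the inlet $u$ and each outlet $v$ satisfy $\phi_\rho(u,v)\geq d^{-\rho}/(C\log d)$.
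\end{theorem}

\begin{Proof}
Put $t=h+1$, so that $e\leq e^t/d\leq e^2$. Run a Yule process, in which every individual gives birth with rate $1$, up to time $t$. Its size $Y$ satisfies $\E Y=e^t$ and $\E Y^2\leq2e^{2t}$, and generation $j$ has expected size $t^j/j!$. Place the ancestor at $u$. Independently place each individual of generation $1\leq j\leq h$ at a uniform node of layer $j$, and each individual of generation $t$ at a uniform outlet.

This reproduces the gossip process in the amplifier until two individuals share an interior node. That happens by time $t$ with probability at most $\E Y^2/(2d^3)\leq e^4/d$. Let $Z$ count the individuals placed at $v$. Since $t!\leq e\sqrt t\,(t/e)^t$,
\begin{align}
\E Z=\frac{t^t}{t!\,d}\geq\frac1{\sqrt t},\qquad
\E Z^2\leq\frac{\E Y}{d}+\frac{\E Y^2}{d^2}\leq117.
\end{align}
Hence $Z>0$ with probability at least $1/(117t)$. For large $d$, node $v$ is therefore reached by time $t$ with probability at least $1/(120t)$. Finally, $e^{-\rho t}\geq e^{-2}d^{-\rho}$.
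\end{Proof}

\section{Structured Gossip Networks from Label Cover}\label{sec:construction}
In this section, we construct $G_\psi$. The construction depends on a small constant $\delta>0$, which will be chosen in terms of $\epsilon$. It does not depend on $\rho$.

\subsection{Labels and Subgroups}
A \emph{label cover} instance is a simple $\Delta$-regular bipartite graph, with each side indexed by $[N]=\{1,\ldots,N\}$, together with a map $\pi_{ij}:[R]\to[R]$ for each edge from a left vertex $i$ to a right vertex $j$. Labels $a_i,b_j\in[R]$ satisfy this edge if $\pi_{ij}(a_i)=b_j$. The \emph{value} of the instance is the largest fraction of edges satisfied by one labeling.

We use the following consequence of the PCP and parallel repetition theorems \cite{ALMSS,Raz,Feige}. For every $0<\delta<1/2$, there are $R,\Delta\leq\delta^{-C}$ and a deterministic polynomial-time map from formulas $\psi$ to such instances, with value $1$ if $\psi$ is satisfiable and value at most $\delta$ otherwise. The usual $t$-fold repetition has left degree $3^t$ and right degree $5^t$. To make it regular without changing its value, take $3^t$ copies of each left vertex and $5^t$ copies of each right vertex, and join all copies of adjacent vertices. By taking disjoint copies of the instance, we may assume that $N$ exceeds the size of $\psi$ and any given function of $\delta$ and $\epsilon$.

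Let $k=8\lceil\log_2(R/\delta)\rceil$ and $d=\Delta2^k$. Then
\begin{align}\label{eq:param}
R/\delta\leq d\leq\delta^{-C}.
\end{align}
Choose words $w^b\in\{0,1\}^k$, $b\in[R]$, with pairwise Hamming distances at least $k/4$. A greedy choice succeeds, because a ball of radius $k/4$ contains at most a fraction $e^{-k/8}<1/R$ of all words. Define the group
\begin{align}
\cY=\mathbb{Z}_2^{[k]\times\{0,1\}}\times\mathbb{Z}_d\times\mathbb{Z}_d\times\mathbb{Z}_\Delta.
\end{align}
Let $X_b$ be the subgroup supported on the $k$ binary coordinates $(l,w^b_l)$, $l\in[k]$, and on the first factor $\mathbb{Z}_d$. Let $Y_b$ be the subgroup supported on all remaining coordinates. Then
\begin{align}\label{eq:groups}
\Delta|X_b|=|Y_b|=d^2,\qquad\Delta|\cY|=d^4,\qquad X_b+Y_b=\cY.
\end{align}
Every position where $w^b$ and $w^{b'}$ differ gives a binary coordinate used by neither $X_b$ nor $Y_{b'}$. Hence
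\begin{align}\label{eq:mismatch}
|X_b+Y_{b'}|\leq2^{-k/4}|\cY|\leq\frac{\delta}{R}|\cY|,\qquad b\neq b'.
\end{align}

\subsection{Stages}
Let $\Omega=[N]\times\cY$ and $n_0=|\Omega|$. A \emph{stage} connects an input copy of $\Omega$ to an output copy. The nodes of these copies are called \emph{ports}, and the output ports are partitioned into \emph{cells} of size $d$.

Each input port is adjacent to one or more private nodes, called its \emph{roots}. Each root $r$ has a list of $d$ cells, whose union we denote by $\Gamma(r)$. The root is the inlet of an amplifier, its \emph{trunk}. The outlets of the trunk are $d$ new nodes called \emph{gates}, one for each entry of the list. Each gate is the inlet of another amplifier, its \emph{branch}, whose outlets are the ports of the corresponding cell. Different amplifiers have disjoint interiors. We use three types of stage.

\emph{Mixing stage.} Partition $\Omega$ arbitrarily into cells. Take a $d$-regular graph on the cells whose nontrivial adjacency eigenvalues have absolute value at most $3\sqrt d$. For fixed even $d\geq4$, such a graph can be constructed in deterministic polynomial time on any sufficiently large number of vertices \cite{Alon}. The input port $x\in\Omega$ has one root, which lists the neighbors of the cell containing $x$.

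\emph{Left stage.} The input port $z=(i,y)$ has roots $(z,a)$ for $a\in[R]$, with
\begin{align}
\Gamma(z,a)=\{(j,y'):j\text{ is adjacent to }i,\ y'\in y+X_{\pi_{ij}(a)}\}.
\end{align}
A cell consists of the ports that differ only in the first factor $\mathbb{Z}_d$.

\emph{Right stage.} The input port $x=(j,y')$ has roots $(x,b)$ for $b\in[R]$, with $\Gamma(x,b)=\{j\}\times(y'+Y_b)$. A cell consists of the ports that differ only in the second factor $\mathbb{Z}_d$.

By (\ref{eq:groups}), in the last two types each $\Gamma(r)$ is indeed a union of $d$ cells.

We associate two doubly stochastic matrices on $\Omega$ with these stages. Under $U$, an input port of the mixing stage moves to a uniform port of a uniform entry in the list of its root. Under $V$, the port $(i,y)$ moves to a uniform one of the $d^4$ ports $(j,y'')$ with $j$ adjacent to $i$. Let $J$ have all entries equal to $1/n_0$. We write $\|\cdot\|_p$ for the operator norm on $\ell^p$, and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm. Since $U$ has rank at most $n_0/d$,
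\begin{align}\label{eq:norms}
\|U-J\|_2\leq\frac3{\sqrt d},\qquad\|U-J\|_{\mathrm F}^2\leq\frac{9n_0}{d^2},\qquad\|V-J\|_{\mathrm F}^2\leq\frac{n_0}{d^4}.
\end{align}

\subsection{Rounds}
A \emph{round} consists of a mixing stage, a left stage and a right stage, in this order. The graph $G_\psi$ consists of $L=\lceil\log n_0/(6\log d)\rceil$ consecutive rounds. The output ports of each stage are identified with the input ports of the next. From a left stage to a right stage, the identification is the identity. The other identifications are given by permutation matrices $P_1,\ldots,P_{2L-1}$, which Theorem~\ref{thm:perm} chooses so that few routes merge.

\begin{theorem}\label{thm:perm}
The permutations can be chosen in deterministic polynomial time so that $\Pi=UP_1VP_2U\cdots UP_{2L-1}V$ has at least $11^{-L}n_0^2$ nonzero entries.
\end{theorem}

\begin{Proof}
For doubly stochastic $Q$ and $Q'$ and a permutation matrix $P$, we have $QPQ'-J=(Q-J)P(Q'-J)$. If $P$ is uniform and the vectors $f,g$ have sum zero, expanding the square gives $\E(f^{\mathsf T}Pg)^2=\|f\|_2^2\|g\|_2^2/(n_0-1)$. Hence
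\begin{align}
\E\|QPQ'-J\|_{\mathrm F}^2=\frac{\|Q-J\|_{\mathrm F}^2\,\|Q'-J\|_{\mathrm F}^2}{n_0-1}.
\end{align}
The squared norm is a quadratic polynomial in the entries of $P$. We can therefore fix $P$ one row at a time, in polynomial time, without increasing its conditional expectation. Doing this for $P_1,P_2,\ldots$ in turn and using (\ref{eq:norms}), we obtain, for $n_0\geq20$,
\begin{align}
\|\Pi-J\|_{\mathrm F}^2\leq\frac{(9n_0^2/d^6)^L}{(n_0-1)^{2L-1}}\leq n_0d^{-6L}10^L\leq10^L.
\end{align}
Thus $\|\Pi\|_{\mathrm F}^2\leq1+10^L\leq11^L$. The entries of $\Pi$ sum to $n_0$, so the Cauchy--Schwarz inequality gives the result.
\end{Proof}

At most $Rd^2$ branches end at any cell. Hence $G_\psi$ has maximum degree at most $d^C$, and
\begin{align}\label{eq:size}
n_0\leq n\leq d^CLn_0.
\end{align}
We note that all links are undirected. An allocation is free to send updates backward or sideways through the amplifiers.

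\section{Freshness in the Constructed Networks}\label{sec:analysis}
In this section, we show that a satisfying labeling gives nearly the freshness of the fully connected network. We then show that every allocation that comes close to this encodes a good labeling.

\subsection{Satisfiable Instances}
\begin{theorem}\label{thm:yes}
Let $\delta$ be small enough in terms of $\epsilon$. If the label cover instance has value $1$, then the conclusion of Theorem~\ref{thm:main}(a) holds for all $0<\rho\leq1$.
\end{theorem}

\begin{Proof}
Let $a_i,b_j$ satisfy all edges. Each input port gives its whole rate to one root. This is the root with label $a_i$ for a port $(i,y)$ of a left stage, the root with label $b_j$ for a port $(j,y')$ of a right stage, and the only root in a mixing stage. All amplifiers use the rates of Theorem~\ref{thm:amp}.

Since $X_{b_j}+Y_{b_j}=\cY$, every move allowed by $V$ can be made through the chosen roots. Therefore, whenever $\Pi(u,v)>0$, the initial port $u$ is connected to the final port $v$ through $6L$ amplifiers and $3L$ links of rate $1$. Each such link has value $1/(1+\rho)\geq1/2$. By (\ref{eq:sandwich}), (R2), and Theorems~\ref{thm:amp} and \ref{thm:perm},
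\begin{align}
F\geq\frac{n_0^2}{2n^2}\,11^{-L}\,2^{-3L}\left(\frac{d^{-\rho}}{C\log d}\right)^{6L}
\geq\frac{n_0^{-\rho}}{d^CL^2(C\log d)^{6L}},
\end{align}
where we used (\ref{eq:size}) and $d^{6L}\leq d^6n_0$. Since $6L\leq6+\log n_0/\log d$, the last denominator is at most $n_0^{\epsilon}$ when $d$ is large in terms of $\epsilon$ and $N$ is large. Hence $F\geq n_0^{-\rho-\epsilon}\geq n^{-\rho-\epsilon}$.
\end{Proof}

\subsection{Scores of an Allocation}
Fix an allocation and a round. For an input port $x$ of the right stage, let $\beta_x(b)$ be the rate from $x$ to its root $(x,b)$, so that $\sum_b\beta_x(b)\leq1$. For an input port $z=(i,y)$ of the left stage, define
\begin{align}\label{eq:sigma}
\sigma(z,a)=\frac1{d^2}\sum_{x=(j,y')\in\Gamma(z,a)}\beta_x(\pi_{ij}(a)),\qquad\sigma(z)=\max_a\sigma(z,a).
\end{align}
The \emph{score} of the round is the average of $\sigma(z)$ over $z\in\Omega$. Ports with the same label cover vertex may use different mixtures of labels. Theorem~\ref{thm:score} shows that this freedom cannot produce a high score.

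\begin{theorem}\label{thm:score}
If the label cover instance has value at most $\delta$, then every round has score at most $2\sqrt\delta$ under every allocation.
\end{theorem}

\begin{Proof}
Let $g_y(j,b)\in[0,1]$ be the average of $\beta_{(j,y')}(b)$ over $y'\in y+X_b$. Then $\sigma((i,y),a)$ is the average of $g_y(j,\pi_{ij}(a))$ over the neighbors $j$ of $i$. Let $a_y(i)$ be a maximizing label. The score is the average of $g_y(j,\pi_{ij}(a_y(i)))$ over all $y$ and all edges $ij$.

For each $j$, the average over $y$ of $\sum_bg_y(j,b)$ is at most $1$. Call $(j,y)$ exceptional if this sum exceeds $\delta^{-1/2}$. At most a fraction $\sqrt\delta$ of the pairs is exceptional. By regularity, they contribute at most $\sqrt\delta$ to the score.

Now fix $y$, and give each $i$ the label $a_y(i)$. When $(j,y)$ is not exceptional, we can give $j$ a random label that equals $b$ with probability at least $\sqrt\delta\,g_y(j,b)$ for every $b$. Label the other right vertices arbitrarily. The expected fraction of satisfied edges is at most $\delta$. Hence the pairs that are not exceptional also contribute at most $\sqrt\delta$.
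\end{Proof}

\subsection{Allocations with Low Scores}
Theorem~\ref{thm:no} is the central estimate. It makes no assumption on the directions in which the links are used.

\begin{theorem}\label{thm:no}
There are absolute constants $\gamma\in(0,1)$ and $\delta_0>0$ such that the following holds for $\delta\leq\delta_0$ and $0<\rho\leq1$. If every round has score at most $2\sqrt\delta$, then $F\leq Kn^{-\min\{1,(1+\gamma)\rho\}}$, where $K$ depends only on $\delta$ and $\rho$.
\end{theorem}

\begin{Proof}
Fix $\theta\in(1,2)$ and let $\kappa=\theta/(\theta-1)$. By (R4), $\sum_v\phi_\theta(u,v)\leq\kappa$ for every $u$. We take $d$ large in terms of $\theta$, so that fixed powers of $\kappa$ are absorbed into bounds of the form $d^{-c}$. The exponents $c$ and $C$ do not depend on $\theta$, which we choose in Step 5.

\emph{Step 1: Decomposing paths.} We partition the nodes into \emph{regions}. A root, the interior of its trunk, and its gates form a region. A cell and the interiors of all branches ending at it form a region. Each input port of the very first stage is a region by itself. Every region has at most $d^C$ nodes.

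A path changes region only on a link between a port and its root, or between a gate and the first layer of its branch. We call such a step a \emph{transition}. It is \emph{forward} if it leaves the port or the gate, and \emph{backward} otherwise. Two nodes are \emph{near} if some walk between them has at most $23$ transitions. There is an absolute $C_1$ such that every node is near at most $D=d^{C_1}$ nodes.

Cut a simple path immediately after each transition, and call the pieces between consecutive cuts \emph{legs}. A leg is forward or backward according to the transition that ends it. A \emph{reversal} is a walk from the last layer of an amplifier, through its interior, to its inlet. Every backward leg contains a reversal, as the following two cases show.
\begin{itemize}
\item The leg ends by stepping from a root to its port. Since the path is simple, it did not enter this region from that port. It therefore entered at a gate and crossed the trunk to the root.
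\item The leg ends by stepping from a branch to its gate. Since the path is simple, it did not enter this region from that gate. It therefore entered the branch from a port and crossed it to the gate.
\end{itemize}

A \emph{sweep} is a simple path that starts at a root of a mixing stage, makes six transitions that are all forward, and ends with the sixth. It crosses one round and ends at a mixing root of the next round. Among the legs of a simple path, distinct sweeps share no leg, and any $12$ consecutive forward legs contain a sweep.

A nonempty stretch of legs between two successive sweeps contains a backward leg, since otherwise another sweep would start at its first node. Split every stretch outside the sweeps that contains a backward leg into pieces with exactly one backward leg each. Each piece has at most $11+1+11=23$ legs.

Consequently, every simple path consists of an initial part, some number $m\geq0$ of \emph{blocks}, and a final part. Each of these joins near nodes, and each block either is a sweep or contains a reversal. Let $\cP_m(u,v)$ be the family of simple paths from $u$ to $v$ that have such a decomposition with $m$ blocks.

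We define three $n\times n$ matrices that vanish outside near pairs. For near $u,v$, let $H(u,v)=\phi_\theta(u,v)$. Let $A(u,v)$ be the value of $\phi_\theta$ for the sweeps from $u$ to $v$, and let $B(u,v)$ be its value for the walks from $u$ to $v$ that contain a reversal. By (R1)--(R2),
\begin{align}\label{eq:product}
\phi_\theta(\cP_m(u,v))\leq\big(H(A+B)^mH\big)(u,v).
\end{align}

\emph{Step 2: Reversals.} The reversals from a given node have at least $\log d$ links and a common endpoint. By Theorem~\ref{thm:bottleneck} with one family and $\eta=1/2$, their value is at most $2d^{-1/16}$. Splitting a walk before and after a reversal shows that every row sum of $B$ is at most
\begin{align}\label{eq:B}
\kappa\cdot2d^{-1/16}\cdot\kappa\leq d^{-c}.
\end{align}

\emph{Step 3: Sweeps.} Fix a round. For a root $r$ and a port $x$, let $M(r,x)$ be the value of $\phi_\theta$ for the paths from $r$ to $x$ with exactly one transition, which is forward. These paths cross a trunk and a branch. Thus, they have at least $2\log d$ links and end in $\Gamma(r)$.

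For an input port $z$ of the left stage and an output port $o$ of the right stage, consider the paths from $z$ to $o$ that begin with a link to a root of $z$ and have exactly four transitions, all forward. Let $W(z,o)$ be their value. These paths have at least $4\log d$ links after the first one, and they exist only if $V(z,o)>0$.

The row sums of $M$ and $W$ are at most $\kappa$. Restricting $M$ to the mixing roots, we have
\begin{align}\label{eq:AMW}
A(r,r')\leq(MW)(r,o),\qquad\text{where $o$ is the port of $r'$.}
\end{align}

Let $\mu=\delta^{-1/32}$. Call an entry of $M$ \emph{heavy} if it exceeds $\kappa\mu/d^2$, and call an entry of $W$ heavy if it exceeds $\kappa\mu/d^4$. A row of $M$ has at most $d^2/\mu$ heavy entries, and a row of $W$ has at most $d^4/\mu$. By (\ref{eq:param}), $\mu\geq d^{c}$. Thus, Theorem~\ref{thm:bottleneck} applies with an absolute $\eta>0$, and the heavy entries of any row sum to at most $d^{-c}$. We write $M=M_{\rm h}+M_{\rm l}$ and $W=W_{\rm h}+W_{\rm l}$ for the splits into heavy and remaining entries.

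We claim that
\begin{align}\label{eq:claim}
\sum_oW(z,o)\leq d^{-c}\qquad\text{whenever }\sigma(z)\leq\delta^{1/4}.
\end{align}
The values of the links from $z=(i,y)$ to its roots sum to at most $1$. By (R1)--(R2), it suffices to prove the bound for the continuations from each fixed root $r=(z,a)$. Such a continuation passes from a port $x=(j,y')\in\Gamma(r)$ to a root $(x,b)$, and ends in
\begin{align}
\{j\}\times\big(y+X_{\pi_{ij}(a)}+Y_b\big).
\end{align}
By (\ref{eq:groups}) and (\ref{eq:mismatch}), the continuations with $b\neq\pi_{ij}(a)$ have at most $\Delta R\cdot\frac{\delta}{R}|\cY|=\delta d^4$ possible endpoints. Grouping them by endpoint, Theorem~\ref{thm:bottleneck} bounds their contribution by $d^{-c}$. We split each remaining continuation at $x$ and at $(x,b)$. By (\ref{eq:sigma}), these contribute at most
\begin{align}
\kappa\sum_{x=(j,y')\in\Gamma(r)}M(r,x)\,\beta_x(\pi_{ij}(a))\leq\kappa d^{-c}+\kappa^2\mu\,\sigma(z,a).
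\end{align}
Since $\mu\delta^{1/4}\leq d^{-c}$, this proves (\ref{eq:claim}).

Let $S$ be the diagonal projection onto the ports with $\sigma(z)>\delta^{1/4}$. By the assumption on the score, these form a fraction at most $2\delta^{1/4}$ of $\Omega$. We decompose
\begin{align}
MW=\underbrace{M(I-S)W+M_{\rm h}SW+M_{\rm l}SW_{\rm h}}_{A_1}+\underbrace{M_{\rm l}SW_{\rm l}}_{A_2}.
\end{align}
The row sums of $A_1$ are at most $d^{-c}$, and those of $A_2$ are at most $\kappa^2$. Entrywise, $M_{\rm l}\leq\kappa\mu\,UP$ and $W_{\rm l}\leq\kappa\mu V$, where $P$ is the permutation after the mixing stage. Using $\|V\|_2=1$ and (\ref{eq:norms}),
\begin{align}\label{eq:A2}
\|A_2\|_2\leq\kappa^2\mu^2\big(\|JS\|_2+\|U-J\|_2\big)
\leq\kappa^2\delta^{-1/16}\left(\sqrt2\,\delta^{1/8}+\frac3{\sqrt d}\right)\leq d^{-c}.
\end{align}
Through (\ref{eq:AMW}), we regard $A_1$ and $A_2$ as matrices on mixing roots. Different rounds occupy disjoint rows and disjoint columns. The same bounds therefore hold for the combined $n\times n$ matrices, which vanish outside near pairs and satisfy $A\leq A_1+A_2$.

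\emph{Step 4: A common norm.} By (\ref{eq:B}) and Step 3, the matrix $A_1+B$ has row sums at most $d^{-c}$. Its entries are at most $1$, so its column sums are at most $D$. For $p\geq2$, Riesz--Thorin interpolation and (\ref{eq:A2}) give
\begin{align}
\|A_1+B\|_p\leq D^{1/p}d^{-c(1-1/p)},\qquad\|A_2\|_p\leq\kappa^2d^{-2c/p}.
\end{align}
We take $p$ to be a sufficiently large absolute constant. Then there is an absolute $\gamma\in(0,1)$, independent of $\theta$, such that for large $d$,
\begin{align}
\|A+B\|_p\leq D^{-3\gamma}.
\end{align}
Also, $\|H\|_p\leq\kappa D$. The entries of an $n\times n$ matrix sum to at most $n$ times its $\ell^p$ operator norm. Hence (\ref{eq:product}) gives
\begin{align}\label{eq:decay}
\frac1n\sum_{u,v}\phi_\theta(\cP_m(u,v))\leq(\kappa D)^2D^{-3\gamma m}.
\end{align}

\emph{Step 5: Returning to $\rho$.} We now fix $\theta=1+\gamma$, which also fixes $\delta_0$. Let $s=\rho/\theta<1$ and $\nu=\min\{1,\theta\rho\}$. For each $u$, the family $\cP_m(u,v)$ is nonempty for at most $\min\{n,D^{m+2}\}$ nodes $v$. By (R1), (R3), H\"older's inequality and (\ref{eq:decay}),
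\begin{align}
\chi\leq\sum_{m\geq0}\frac1n\sum_{u,v}\phi_\theta(\cP_m(u,v))^s
\leq(\kappa D)^2\sum_{m\geq0}\min\{n,D^{m+2}\}^{1-s}D^{-3\gamma sm}.
\end{align}
Since $s\leq\nu\leq1$, we have $\min\{n,D^{m+2}\}^{1-s}\leq n^{1-\nu}D^{(m+2)(\nu-s)}$. Moreover,
\begin{align}
\nu-s\leq(\theta^2-1)s=(2\gamma+\gamma^2)s<3\gamma s.
\end{align}
The series therefore converges geometrically, and $\chi=O(n^{1-\nu})$ with a constant depending only on $\delta$ and $\rho$. The upper bound in (\ref{eq:sandwich}) completes the proof.
\end{Proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Choose $\delta\leq\delta_0$ small enough for Theorem~\ref{thm:yes}. Then $d$ depends only on $\epsilon$, so $G_\psi$ has bounded degrees and is constructed in polynomial time. Part (a) is Theorem~\ref{thm:yes}. Part (b) follows from Theorems~\ref{thm:score} and \ref{thm:no}.

For part (c), suppose that such an algorithm exists. Given $\psi$, run it on $G_\psi$ for its polynomial time bound. Accept if it returns a valid allocation in which some round has score greater than $2\sqrt\delta$. By (\ref{eq:sigma}), this can be checked in polynomial time, without evaluating $F$. An unsatisfiable formula is rejected by Theorem~\ref{thm:score}. For a sufficiently large satisfiable formula, the returned allocation has $F>Kn^{-\nu}$, so the formula is accepted by Theorem~\ref{thm:no}. Hence $\mathrm{P}=\mathrm{NP}$. \hfill$\blacksquare$

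\section{Conclusion}
We studied the allocation of gossip rates on a given undirected topology, with equal node budgets and a uniform source. Assuming $\mathrm{P}\neq\mathrm{NP}$, we showed that the optimal binary freshness can be efficiently approximated within $n^{o(1)}$ exactly when $\rho\geq1$. Thus, the design problem becomes hard at the same point at which gossip starts to offer a polynomial gain. For $1/(1+\gamma)\leq\rho<1$, no efficient algorithm has a better worst-case approximation exponent than the disconnected network. The best exponent for smaller $\rho$ remains open. It would also be interesting to settle the variants in which the source rates can be chosen, or in which the two directions of each link must have equal rates.

\end{document}
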